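# How Many Records Does Optimal Locally Private Sampling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Asoodeh and Lee found two minimax-optimal mechanisms for sampling under local differential privacy (LDP): a linear mechanism, and a clipping mechanism that is at least as accurate on every input. The first runs on a single record, whereas the second is defined through the client's entire distribution. We ask how many records it takes to run the second. On $k$ symbols, we determine the smallest implementation error under user-level LDP, up to universal constants, for every $k$, privacy budget $\epsilon$ and number of records $n$. For fixed $\epsilon$, it is of order $\min\{1/k,\sqrt{k/(n\log k)}\}$. A bias-corrected sampler attains this rate, and clipping the empirical distribution does not. On continuous spaces the answer is exact: no number of records suffices. Up to rearrangement of the input, the one-record linear mechanism is optimal for every input and every $f$-divergence.

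## I. Introduction

A client who contributes to a synthetic dataset would like to release a typical record while revealing little about the distribution $P$ behind it. Husain et al. [1] formulated this task as sampling under local differential privacy (LDP). Park, Asoodeh and Lee [2] determined its exact minimax privacy-utility trade-off for all $f$-divergences.

Two optimal mechanisms appear in [2]. The *linear* mechanism $\mathbf Q^\dagger$ mixes $P$ with a public distribution. The *clipping* mechanism $\mathbf Q^*$ rescales $P$ and forces it into a public band. Their worst cases coincide, but clipping is never worse on an individual input, and it leaves inputs inside the band unchanged. For this reason it is the recommended mechanism.

This comparison leaves out what the client must know. One record drawn from $P$ suffices to run $\mathbf Q^\dagger$ exactly, while $\mathbf Q^*$ uses the values of the probabilities. For a client who only has records, [2, Section IV-B] suggests estimating $P$ and clipping the estimate. It is not clear that this is necessary. Only one output is wanted, and estimation errors that average out do not affect its distribution.

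In this paper, we determine how well $\mathbf Q^*$ can be implemented from records. Our contributions are the following.

- For finite spaces, we characterize the optimal error under user-level LDP in all parameter regimes. For fixed $\epsilon$, order $k^3/\log k$ records are needed before the error drops below a constant fraction of the error of ignoring the data. The converse behind this statement holds even for non-private samplers.
- We construct a sampler that improves on clipping the empirical distribution. It saves a factor of up to $\log(ke^{-\epsilon})$ in the number of records, and this saving is optimal. Under the weaker privacy definition of [2], a logarithmic saving remains at every $\epsilon$.
- For continuous spaces, we show that no private sampler that reads finitely many records can guarantee any of the pointwise advantage of clipping. We compute the resulting minimax regret exactly.

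## II. Problem Formulation

### A. Notations and preliminaries

**Notations.** We write $K=e^\epsilon>1$, $u_+=\max\{u,0\}$ and $u_-=(-u)_+$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. A mechanism $\mathbf Q$ maps each $P$ in a class $\tilde{\mathcal P}$ to a distribution $\mathbf Q(P)$. It is $\epsilon$-LDP if $\mathbf Q(A|P)\le K\mathbf Q(A|P')$ for all $A,P,P'$. We use the joint convexity, data processing inequality and lower semicontinuity of $f$-divergences.

**Finite space.** Here $\tilde{\mathcal P}$ consists of all distributions on $[k]$, $k\ge2$. Let
$$b=\frac1{K+k-1},\qquad \gamma=1-kb=(K-1)b,\qquad \mathcal M=\{Q: Q(x)\ge b\ \ \forall x\}.$$
Members of $\mathcal M$ have all entries in $[b,Kb]$. The two mechanisms are
$$\mathbf Q^\dagger(x|P)=\gamma P(x)+b,\qquad \mathbf Q^*(x|P)=\max\{P(x)/r_P,\ b\},$$
where $r_P\in[1,1/(Kb)]$ normalizes the sum. We use three facts from [2, Theorem III.1, Propositions III.4 and IV.1].

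1. $\mathbf Q^*$ minimizes $\sup_P D_f(P\|\mathbf Q(P))$ over $\epsilon$-LDP mechanisms for every $f$. In total variation the minimum is $1-Kb$.
2. $\mathbf Q^*(P)$ minimizes $D_f(P\|Q)$ over $Q\in\mathcal M$.
3. $D_{\rm TV}(\mathbf Q^*(P),\mathbf Q^*(P'))\le 2D_{\rm TV}(P,P')$.

**Continuous space.** Here $\mu$ is an absolutely continuous distribution on $\mathbb R^d$, and $\tilde{\mathcal P}=\{P: c_1\le dP/d\mu\le c_2\}$, where $0\le c_1<1<c_2$ and $c_2>Kc_1$. In this setting,
$$\gamma=\frac{K-1}{K(1-c_1)+c_2-1},\qquad \mathbf Q^\dagger(P)=\gamma P+(1-\gamma)\mu .$$
The $\mu$-density of $\mathbf Q^*(P)$ is $r_P^{-1}dP/d\mu$ clipped to $[1-\gamma(1-c_1),\,1+\gamma(c_2-1)]$, where $r_P$ again normalizes. Both mechanisms are $\epsilon$-LDP and minimax optimal [2, Theorem III.3 and Section III-C].

### B. System model

The client holds $n$ independent records from $P$ and has no other information about $P$. An **$n$-record sampler** is a Markov kernel $S$ from $\mathcal X^n$ to $\mathcal X$. Its output distribution is denoted by $\mathbf Q_S(P)$.

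**Definition II.1.** A sampler $S$ is **$\epsilon$-LDP** if $\mathbf Q_S$ is. It is **user-level $\epsilon$-LDP** if $S(A|x^n)\le KS(A|y^n)$ for all $A$ and all datasets $x^n,y^n$.

The first notion is that of [2]. The second implies it, and protects the client however the records were generated. We measure a sampler by its **error** and its **regret**,
$$\mathrm{Err}(S)=\sup_{P}D_{\rm TV}\big(\mathbf Q_S(P),\mathbf Q^*(P)\big),$$
$$\mathrm{Reg}(S)=\sup_P\big[D_{\rm TV}(P,\mathbf Q_S(P))-D_{\rm TV}(P,\mathbf Q^*(P))\big]\le \mathrm{Err}(S).$$

On $[k]$, we call $S$ **$\mathcal M$-valued** if $\mathbf Q_S(P)\in\mathcal M$ for all $P$. Such a sampler is $\epsilon$-LDP. Every $\epsilon$-LDP sampler that is minimax optimal in total variation is $\mathcal M$-valued. Indeed, optimality gives $\mathbf Q_S(x|\delta_x)\ge Kb$ at the point mass $\delta_x$, and privacy then gives $\mathbf Q_S(x|P)\ge b$.

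### C. Related work

The closest work is [2]. Its continuity bound shows that the **plug-in sampler**, which draws from $\mathbf Q^*(\hat P)$ for the empirical distribution $\hat P$, has error at most $\sqrt{k/n}$. No converse is given there. Later papers treat public priors [3], local minimax risk and functional LDP [4], Wasserstein loss [5], and several outputs per client [6], [7]. The pointwise superiority of a nonlinear mechanism is also a conclusion of [4]. We know of no work that determines the number of records needed to realize it.

Sample complexity has been studied for sampling under central privacy [8] and for estimation under user-level LDP [9]. Without privacy, converting samples of $P$ into a sample of a function of $P$ is the subject of Bernoulli factories [10], [11] and sampling correctors [12].

Our methods build on the estimation of non-smooth functionals. Unbiased estimation of a trigonometric or polynomial approximant, and the dual use of nearly indistinguishable priors, come from [13], [14]. The resulting logarithmic gain in sample size is familiar for discrete distributions [15], [16], and complex analysis has been used in related converses [17]. Those works estimate a number. Here the object is a normalized, nonnegative, private vector, only its bias counts, and the size of the gain depends on the privacy budget.

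## III. Main Results

### A. Clipping from records over finite space

Let $\tau=nb$, the expected count of a symbol of probability $b$. For $\Lambda\in[0,\infty]$, define
$$\psi_\Lambda(\tau)=\frac1{\sqrt{\tau\log(e+\min\{\tau,\Lambda\})}},\qquad \Phi(\Lambda)=kb\,\min\{\gamma,\ \psi_\Lambda(\tau)\}.$$

**Theorem III.1.** For all $k\ge2$, $\epsilon>0$ and $n\ge1$,
$$\inf_S \mathrm{Err}(S)\asymp\Phi(ke^{-\epsilon}),$$
where $S$ ranges over user-level $\epsilon$-LDP $n$-record samplers.

**Behavior of the optimal error.** For fixed $\epsilon$, with constants depending on $\epsilon$, the rate is
$$\min\Big\{\frac1k,\ \sqrt{\frac{k}{n\log k}}\Big\}.$$
A uniformly random output already has error at most $\gamma\asymp1/k$, so the transition occurs at $n\asymp k^3/\log k$. For $e^\epsilon\ge k$, the rate is $ke^{-\epsilon}\min\{1,\sqrt{e^\epsilon/n}\}$, with no logarithm.

The next theorem shows that the loss of the logarithm is caused by user-level privacy.

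**Theorem III.2.** For all $k\ge2$, $\epsilon>0$ and $n\ge1$, the following hold.

1. Every $n$-record sampler, private or not, has $\mathrm{Err}(S)\gtrsim\Phi(\infty)$.
2. Every $\mathcal M$-valued $n$-record sampler has $\mathrm{Reg}(S)\gtrsim\Phi(\infty)$.
3. Some $\mathcal M$-valued $n$-record sampler has $\mathrm{Err}(S)\lesssim\Phi(k)$.

The bounds match whenever $\tau\le k^{C}$, with constants depending on $C$. By the second part, the cost applies to any minimax-optimal sampler that competes with the *utility* of clipping, even if it does not imitate its output.

**Comparison with the plug-in sampler.** The plug-in sampler has the rate without the logarithm.

**Proposition III.3.** The plug-in sampler is user-level $\epsilon$-LDP, is minimax optimal for every $f$-divergence, and has error at most $2\Phi(0)$. Conversely, every user-level $\epsilon$-LDP $n$-record sampler that is minimax optimal in total variation has regret $\gtrsim\Phi(0)$.

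Thus, for fixed $\epsilon$ and $n\ge k^3$, the plug-in error is too large by a factor of order $\sqrt{\log k}$. A user-level sampler can remove that factor only by giving up exact minimax optimality. Its worst-case total variation risk rises by at most its error.

### B. Clipping from records over continuous space

Here we also allow **sequential samplers**. Such a sampler reads records one at a time and decides when to stop. We require only that it stops almost surely for each $P\in\tilde{\mathcal P}$.

Write $P'\sim P$ if $dP'/d\mu$ and $dP/d\mu$ have the same distribution under $\mu$. The losses of $\mathbf Q^*$ and $\mathbf Q^\dagger$ are both unchanged by such a rearrangement.

**Theorem III.4.** For every $\epsilon$-LDP sequential sampler $S$, every $P\in\tilde{\mathcal P}$ and every $f$-divergence,
$$\sup_{P'\sim P}D_f\big(P'\,\|\,\mathbf Q_S(P')\big)\ \ge\ D_f\big(P\,\|\,\mathbf Q^\dagger(P)\big).\tag{1}$$
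The one-record linear sampler attains equality. Moreover, over these samplers,
$$\min_S\mathrm{Reg}(S)=\gamma(1-\gamma)\frac{(c_2-1)(1-c_1)}{c_2-c_1}.\tag{2}$$
If $S$ is a user-level $\epsilon$-LDP $n$-record sampler, then (1) holds with $\mu$ in place of $\mathbf Q^\dagger(P)$.

In particular, the minimax regret is the same for one record as for arbitrarily many.

### C. Proof sketch of the theorems

Complete proofs are in Appendices A and B.

**Achievability part.** With $s=1/r_P$, we have $\mathbf Q^*(x|P)=sP(x)+(b-sP(x))_+$. The plug-in bias comes from the corner of the second term. We remove the high frequencies of this term and estimate the remainder without bias. Independent records are used to locate $s$.

The corrected estimates sometimes fall below $b$. Dividing the bias by $\sqrt L$ requires room for excursions of $e^{O(L)}$ standard deviations. Lowering the floor by $\Delta$ provides this room at all $k$ symbols. Privacy then lowers the ceiling by $e^\epsilon\Delta$, but at most one symbol is near the ceiling. This is the source of the ratio $ke^{-\epsilon}$.

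**Converse part.** After the floor of the sampler is subtracted, each output probability is a polynomial in $P$ with nonnegative coefficients. A contour integral shows that such a function has almost no high-frequency component, so it cannot follow a corner. We place many symbols near $b$, with most of them on the upper side. This asymmetry prevents the sampler from hiding its error in the normalization.

In the continuous case, we rearrange $P$ at a scale finer than the distances between records. A sampler can then only repeat a record or choose a point about which it knows nothing. Privacy limits the probability of repeating to $\gamma$.

## IV. Discussions

### A. Regret in KL divergence

The finite-space converse also applies to KL divergence. Let $Q\in\mathcal M$ and $q^*=\mathbf Q^*(P)$. We have $P(x)\le r_Pq^*(x)$, and strict inequality implies $q^*(x)=b\le Q(x)$. Together with Pinsker's inequality, this gives
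$$D_{\rm KL}(P\|Q)-D_{\rm KL}(P\|q^*)=\sum_xP(x)\log\frac{q^*(x)}{Q(x)}\ge r_PD_{\rm KL}(q^*\|Q)\ge2D_{\rm TV}(q^*,Q)^2 .$$
Hence every $\mathcal M$-valued $n$-record sampler has worst-case KL regret $\gtrsim\Phi(\infty)^2$.

### B. Exact implementation with a random number of records

Every continuous function from $[0,1]$ to $(0,1)$ has a Bernoulli factory [10]. So for $k=2$, a sequential sampler can implement $\mathbf Q^*$ exactly, which Theorem III.4 rules out in continuous space.

For any $k$, suppose an exact implementation reads $T$ records. Truncating it at $n$ records gives error at most $\sup_P\Pr(T>n)$, so this probability is $\gtrsim\Phi(\infty)$. Since $n\Phi(\infty)\to\infty$, it follows that $\sup_P\mathbb ET=\infty$.

## V. Conclusion

The two minimax-optimal mechanisms of [2] have very different data requirements. The linear one needs one record. At a fixed privacy budget on $k$ symbols, approximating the clipping one to a small constant relative error needs order $k^3/\log k$ records, and our sampler attains this bound. On continuous spaces, no finite number suffices. A natural next question is the optimal rate when the density ratio is smooth. Limitations are listed in Appendix C.

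## Appendix A. General Statements and Proofs for Finite Space

### A. Statements

Define the **defect** of a sampler by
$$\mathrm{Def}(S)=\sup_P\sum_x\mathrm{dist}\big(\mathbf Q_S(x|P),\ [b,\max\{P(x),b\}]\big).$$
Since $\mathbf Q^*(x|P)$ lies in this interval, $\mathrm{Def}(S)\le2\,\mathrm{Err}(S)$. For $Q\in\mathcal M$,
$$D_{\rm TV}(P,Q)=\sum_x(b-P(x))_++\sum_x\big(Q(x)-\max\{P(x),b\}\big)_+ ,$$
and the second sum vanishes at $Q=\mathbf Q^*(P)$. Hence $\mathrm{Def}(S)=\mathrm{Reg}(S)$ for $\mathcal M$-valued $S$.

**Proposition A.1 (Achievability part).** Let $n\ge9$ and $\Lambda\in\{k/K,k\}$. Put
$$m=\lfloor n/9\rfloor,\qquad \bar\tau=mb,\qquad L=\tfrac1{24}\log\min\{\bar\tau,\Lambda\}.$$
Suppose $L\ge1$, and put $\beta=b/\sqrt{\bar\tau L}$ and $\delta=k\beta$. There is a universal $c\in(0,1/4]$ such that, if $\delta\le c\gamma$, some $n$-record sampler has error $\lesssim\delta$. It is user-level $\epsilon$-LDP if $\Lambda=k/K$, and $\mathcal M$-valued if $\Lambda=k$.

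**Proposition A.2 (Converse part).** There is a universal $A_0\ge e$ with the following property. Let $\sigma=2\sqrt{\tau}$, and suppose $A_0\le A\le\sigma$ and $\gamma\sigma\sqrt{\log A}\ge A_0$. If $S(x|y^n)\ge b(1-A/\sigma)$ for all $x$ and $y^n$, then
$$\mathrm{Def}(S)\gtrsim\frac{kb}{\sigma\sqrt{\log A}}.$$

We prove these propositions using three lemmas, deduce the main results, and then prove the lemmas. Two elementary inequalities are used throughout. For real $y$, $z>0$ and $u,u'\ge0$,
$$(y-z)_+\le\frac{y^2}{4z},\tag{3}$$
$$|(b-u)_+-(b-u')_+|\le\frac{b\,|u-u'|}{\max\{b,u,u'\}}.\tag{4}$$

### B. Proof of achievability part (Proposition A.1)

Put $v=e^{6L}\beta$ and $\Delta=v^2/\beta=e^{12L}\beta$. The definition of $L$ gives
$$L\le\bar\tau/32,\qquad v\le k^{1/4}\beta,\qquad \Delta\le b,\qquad b/m=L\beta^2\le v^2,\qquad 1/m\le\beta.\tag{5}$$

**Lemma A.3.** There is an estimator $\hat d(s)=\hat d(s;N,N')$, $s\in(0,1]$, with the following properties. Let $p\ge0$, let $N,N'\sim\mathrm{Poi}(mp)$ be independent, and put $Z(s)=\hat d(s)-(b-sp)_+$. Then $|\mathbb EZ(s)|\lesssim\beta$ for every $s$. Also $Z(0+)=0$, and the total variation $V$ of $Z$ on $(0,1]$ satisfies $\mathbb EV^2\lesssim v^2$.

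**Lemma A.4.** Let $Z_1,\dots,Z_k$ be independent processes on $(0,1]$ that vanish at $0+$ and whose total variations have second moments at most $v^2$. Then, for every finite set $G\subset(0,1]$,
$$\mathbb E\max_{s\in G}\Big|\sum_x\big(Z_x(s)-\mathbb EZ_x(s)\big)\Big|\lesssim k^{2/3}v .$$

The sampler uses four batches with independent $\mathrm{Poi}(m)$ sizes and one batch of size $m$. If the Poisson sizes total more than $8m$, it outputs a uniform symbol. This has probability at most $1/(4m)\le\beta$. We therefore analyze the procedure with an unlimited supply of records, which changes the output distribution by at most $\beta$ in total variation.

The Poisson counts are independent across symbols and batches. They give two independent families $\hat d_x^{(1)},\hat d_x^{(2)}$ of the estimators in Lemma A.3. Let $\hat P$ be the empirical distribution of the last batch, and let $q^*=\mathbf Q^*(P)$.

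**Step 1: locating the normalizing constant.** The function
$$\Sigma(s)=\sum_x\max\{sP(x),b\}=s+\sum_x(b-sP(x))_+$$
is $1$-Lipschitz and equals $1$ at $1/r_P$. Fix a finite $\delta$-net $G$ of $(0,1]$. Let $\hat s$ minimize $|s+\sum_x\hat d^{(1)}_x(s)-1|$ over $G$. The two lemmas and (5) give
$$\mathbb E|\Sigma(\hat s)-1|\lesssim\delta+k\beta+k^{2/3}v\lesssim\delta .$$
Put $q_x=\max\{\hat sP(x),b\}$. All coordinates of $q-q^*$ have the same sign, so
$$\mathbb E\|q-q^*\|_1=\mathbb E|\Sigma(\hat s)-1|\lesssim\delta.\tag{6}$$

**Step 2: an estimate with small bias.** Let $\hat q_x=\hat s\hat P(x)+\hat d_x^{(2)}(\hat s)$ and $\xi=\hat q-q$. Conditionally on $\hat s$,
$$|\mathbb E\xi_x|\lesssim\beta,\qquad \mathbb E\xi_x^2\lesssim v^2+\frac{\hat sP(x)}m,\qquad \mathbb E\Big|\sum_x\xi_x\Big|\lesssim k\beta+\sqrt k\,v\lesssim\delta.\tag{7}$$
The last bound uses $\sum_x\hat P(x)=1$. Together with (6), these yield
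$$\|\mathbb E\hat q-q^*\|_1\lesssim\delta,\qquad \mathbb E\Big|\sum_x\hat q_x-1\Big|\lesssim\delta.\tag{8}$$
By (3), (5) and (7), again conditionally on $\hat s$,
$$\mathbb E(b-\Delta-\hat q_x)_+\lesssim\frac{v^2+q_x/m}{q_x-b+\Delta}\le\frac{v^2+b/m}{\Delta}+\frac1m\lesssim\beta.\tag{9}$$

It remains to turn $\hat q$ into a probability vector $\tilde q$ with $\mathbb E\|\tilde q-\hat q\|_1\lesssim\delta$, and to secure privacy. A draw from $\tilde q$ has distribution $\mathbb E\tilde q$, so (8) then bounds its error.

**Step 3: the case $\Lambda=k/K$.** Here $K\le k$, so $kb\ge1/2$. Also $K\Delta\le\delta\le\gamma/4$. The interval
$$I=[\,b-\Delta,\ K(b-\Delta)\,]=[\,b-\Delta,\ b+\gamma-K\Delta\,]$$
therefore contains $1/k=b+\gamma/k$.

Clip each $\hat q_x$ to $I$. Then move the coordinates in a common direction within $I$ until they sum to one, and call the result $\tilde q$. For every dataset, each output probability lies in $I$. Hence the sampler is user-level $\epsilon$-LDP. Moreover,
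$$\|\tilde q-\hat q\|_1\le2\sum_x\mathrm{dist}(\hat q_x,I)+\Big|\sum_x\hat q_x-1\Big|.$$
In view of (8) and (9), only the excess over the upper endpoint remains. At symbol $x$ it is at most
$$|q_x-q_x^*|+(\xi_x+q^*_x-b-\gamma+K\Delta)_+ .$$
If $q_x^*\le b+\gamma/2$, the second term is at most $\xi_x^2/\gamma$ by (3). Since $\sum_x(q_x^*-b)=\gamma$, there is at most one other symbol, and for it the term is at most $|\xi_x|+\delta$. Finally, $1/m\le2kb/m\le2kv^2$, so
$$\sum_x\mathbb E\xi_x^2\lesssim kv^2+1/m\lesssim kv^2\le\delta^2 .$$
The expected total excess is thus $\lesssim\delta+\delta^2/\gamma\lesssim\delta$.

**Step 4: the case $\Lambda=k$.** Let $W=\sum_x(\hat q_x)_+$ and $\tilde q=\hat q_+/W$, with $\tilde q$ uniform if $W=0$. Since $\Delta\le b$, (8) and (9) give $\mathbb E|W-1|\lesssim\delta$ and $\mathbb E\|\tilde q-\hat q\|_1\lesssim\delta$.

For privacy, observe that
$$\tilde q_x\ge\min\{\hat q_x,3b\}-3b|W-1| .$$
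By (3),
$$\min\{\hat q_x,3b\}\ge\begin{cases}b+\xi_x-\xi_x^2/(2q_x),&q_x\le2b,\\ b-\xi_x^2/(2q_x),&q_x>2b.\end{cases}$$
Take expectations, first conditionally on $\hat s$, and use (7), $v^2/b\le\beta$, $1/m\le\beta$ and $b\delta\le\beta$. Including the truncation to $n$ records, every output probability is at least $b-C\beta$, for a universal $C$ and every $P$.

Now replace the output by a uniform symbol with probability $\eta=C\delta/\gamma$, which is at most one if $c\le1/C$. Every output probability becomes at least $b-C\beta+\eta\gamma/k=b$, so the sampler is $\mathcal M$-valued. Any two members of $\mathcal M$ are within $\gamma$ in total variation. The error therefore increases by at most $\eta\gamma=C\delta$. ∎

### C. Proof of converse part (Proposition A.2)

Let
$$\kappa=\int_0^\infty te^{-t}(1+t)^{-6}dt\in(0,1),\qquad w=\kappa/30 .$$
Choose $A_0\ge e$ so that $\sqrt{24\log A}\le wA$ for all $A\ge A_0$. In this subsection, put
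$$L=24\log A,\qquad a=\frac\sigma{\sqrt L},\qquad R=\frac{A\sigma}2,\qquad \rho(\theta)=\frac{e^{i\theta/a}}{a\,(1-i\theta/a)^{6}}.$$
The hypotheses give
$$R\le\sigma^2/2,\qquad a\ge1/w,\qquad R/a\ge1/w,\qquad \gamma\sigma^2\ge a/w.\tag{10}$$

**Lemma A.5.** Let $\phi$ be entire, and suppose $e^z\phi(z)$ has nonnegative Taylor coefficients. Then
$$\Big|\int_{-R}^R\phi(\sigma^2+\theta)\rho(\theta)\,d\theta\Big|\le\frac3{aA^6}\int_{-R}^R\phi(\sigma^2+\theta)\,d\theta .$$

**Step 1: the prior.** Let $\pi$ be the distribution on $[-R,R]$ whose absolutely continuous part has density
$$|\rho(\theta)|\big(\mathbf 1_{\theta>0}+w\mathbf 1_{\theta<0}\big)+\frac1{A^3\sigma},$$
with the remaining mass at $0$. The integrals $\int_0^\infty t^l(1+t^2)^{-3}dt$ equal $3\pi/16$, $1/4$ and $\pi/16$ for $l=0,1,2$. The constant term has mass $A^{-2}$ and first absolute moment $\sigma/(4A)\le wa/4$. So the prior is well defined, and with (3) we obtain
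$$\mathbb E|\theta|\le a,\qquad \mathbb E\theta_-\le wa,\qquad \mathbb E(\theta-a/w)_+\le wa.\tag{11}$$

Let $j=\lceil w^2k\rceil\le k-1$. Draw $\theta_1,\dots,\theta_j$ independently from the prior, let $\Theta$ be their sum, and set
$$\lambda_x=\sigma^2+\theta_x\quad(x\le j),\qquad \lambda_x=\sigma^2+\frac{4n\gamma}{k-j}\quad(x>j).$$
Since $\sigma^2=4nb$, the total is $|\lambda|=4n+\Theta\in[2n,6n]$. The input distribution is $P=\lambda/|\lambda|$.

Suppose, for a contradiction, that
$$6n\,\mathrm{Def}(S)\le jw^2a.\tag{12}$$

**Step 2: the sampler must follow a corner.** Put
$$U_x=|\lambda|\big(\mathbf Q_S(x|P)-b\big),\qquad \vartheta_x=\lambda_x-b|\lambda| .$$
Then $\sum_xU_x=\sum_x\vartheta_x$. By (12),
$$\sum_x\mathrm{dist}\big(U_x,[0,(\vartheta_x)_+]\big)\le jw^2a.\tag{13}$$
The identity $|y|=2y_+-y$ now gives
$$\sum_x|U_x-(\vartheta_x)_+|\le2jw^2a+\sum_x(\vartheta_x)_-.\tag{14}$$

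For $x\le j$, we have $\vartheta_x=(1-b)\theta_x-\zeta_x$, where $\zeta_x=b(\Theta-\theta_x)$ and $\mathbb E|\zeta_x|\le b(j-1)a\le w^2a$. For the other symbols, $4n\gamma\ge j\gamma\sigma^2\ge ja/w$ implies
$$\sum_{x>j}(\vartheta_x)_-=\big((k-j)b\Theta-4n\gamma\big)_+\le\sum_{x\le j}(\theta_x-a/w)_+ .$$
Thus (11) gives $\mathbb E\sum_x(\vartheta_x)_-\le j(2wa+w^2a)$.

Define, by integrating over the other coordinates,
$$g(\theta)=\frac1j\sum_{x\le j}\mathbb E[U_x\mid\theta_x=\theta],\qquad u(\theta)=g(\theta)-(1-b)\theta_+ .$$
By (14) and Jensen's inequality, $\mathbb E|u(\theta)|\le2wa+4w^2a\le3wa$. When $\theta_x<0$ we have $(\vartheta_x)_+\le|\zeta_x|$, so (13) gives the stronger bound $\mathbb E[|u(\theta)|\mathbf 1_{\theta<0}]\le2w^2a$ on that side. Comparing $|\rho|$ with the density of the prior,
$$\int_{-R}^R|u|\,|\rho|\le3wa+2wa=5wa.\tag{15}$$
We also have $\mathbb Eg(\theta)\le2a\le A\sigma$.

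**Step 3: the sampler has almost no high frequencies.** Let $b'=b(1-A/\sigma)\ge0$. By hypothesis,
$$F_x(\lambda)=\sum_{y^n}\big(S(x|y^n)-b'\big)\prod_{l=1}^n\lambda_{y_l}=|\lambda|^n\big(\mathbf Q_S(x|P)-b'\big)$$
has nonnegative coefficients. Put
$$G_x(\lambda)=e^{-|\lambda|}F_x(\lambda)\sum_{l\ge n}\frac{|\lambda|^{l-n+1}}{l!}=|\lambda|\big(\mathbf Q_S(x|P)-b'\big)\Pr\big(\mathrm{Poi}(|\lambda|)\ge n\big).$$
On the support of the prior, Chebyshev's inequality gives $\Pr(\mathrm{Poi}(|\lambda|)<n)\le4/|\lambda|$. Hence
$$0\le U_x+(b-b')|\lambda|-G_x(\lambda)\le4.\tag{16}$$

Let $\phi(z)$ be the average over $x\le j$ of $\mathbb EG_x(\lambda)$ with $\lambda_x$ fixed at $z$. Let $\ell(z)=(b-b')(z+\mathbb E\sum_{y\ne1}\lambda_y)$. Both $e^z\phi(z)$ and $e^z\ell(z)$ are power series with nonnegative coefficients. They converge for every $z\ge0$, since $G_x(\lambda)\le|\lambda|$, and so they are entire.

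By (16), $0\le g(\theta)+\ell(\sigma^2+\theta)-\phi(\sigma^2+\theta)\le4$. Under the prior, $\ell$ has mean at most $6n(b-b')=\frac32A\sigma$, so $\phi$ has mean at most $\frac52A\sigma$. The prior density is at least $1/(A^3\sigma)$. Applying Lemma A.5 to both functions yields
$$\Big|\int_{-R}^Rg\rho\Big|\le\frac3{aA^6}\cdot A^3\sigma\cdot4A\sigma+4\int|\rho|\le\frac{12aL}{A^2}+5\le8wa.\tag{17}$$

**Step 4: the contradiction.** Rotating the contour to the positive imaginary axis gives $\int_0^\infty\theta\rho(\theta)d\theta=-\kappa a$. The part beyond $R$ has modulus at most $a(a/R)^4/4\le wa$. Since $b\le1/2$, (15) and (17) imply
$$\tfrac12(\kappa-w)a\le\Big|\int_{-R}^R(g-u)\rho\Big|\le13wa .$$
This says $\kappa\le27w$, which is false. So (12) fails, and
$$\mathrm{Def}(S)>\frac{w^4ka}{6n}=\frac{2w^4}3\cdot\frac{kb}{\sigma\sqrt L}.\qquad∎$$

### D. Deduction of the main results

**The plug-in sampler.** For every dataset, its output distribution lies in $\mathcal M$. So it is user-level $\epsilon$-LDP and $\mathcal M$-valued. Joint convexity gives
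$$D_f(P\|\mathbb E\mathbf Q^*(\hat P))\le\mathbb ED_f(\hat P\|\mathbf Q^*(\hat P)),$$
so it is minimax optimal. Both $\mathbb E\mathbf Q^*(\hat P)$ and $\mathbf Q^*(P)$ dominate the constant $b$, and both dominate $\gamma P$. Hence the error is at most $\min\{\gamma,kb\}\le2kb\gamma$.

If $K<2k$, then $kb>1/3$, and the Lipschitz property bounds the error by $\mathbb E\|\hat P-P\|_1\le\sqrt{k/n}\le2kb/\sqrt\tau$.

If $K\ge2k$, write $\mathbf Q^*(P)=sP+d$ and $\mathbf Q^*(\hat P)=\hat s\hat P+\hat d$. Here $s,\hat s\in[Kb,1]$, $d=(b-sP)_+$ and $\hat d=(b-\hat s\hat P)_+$. Normalization gives $|\hat s-s|\le\|\hat d-d\|_1$. By (4),
$$\|\hat d-d\|_1\le\frac kK|\hat s-s|+\sum_x\frac{b\,|\hat P(x)-P(x)|}{\max\{b,P(x)\}}.$$
Each summand has mean at most $\sqrt{b/n}$, so $\mathbb E\|\hat d-d\|_1\le2k\sqrt{b/n}$. The bias equals $\mathbb E[(\hat s-s)\hat P+\hat d-d]$. The error is therefore again at most $2kb/\sqrt\tau$. This proves the upper bound $2\Phi(0)$.

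**Upper bounds in Theorems III.1 and III.2.** Let $\Lambda=k/K$ or $\Lambda=k$. If $n<9$ or $L<1$ in Proposition A.1, then $\min\{\tau,\Lambda\}\lesssim1$. Thus $\Phi(\Lambda)\asymp\Phi(0)$, and the plug-in sampler suffices.

Otherwise $\delta\asymp kb\,\psi_\Lambda(\tau)$. If $\delta>c\gamma$, then $\psi_\Lambda(\tau)\gtrsim\gamma$, and the plug-in sampler again suffices. If $\delta\le c\gamma$, use the better of the plug-in sampler and the sampler of Proposition A.1.

**Lower bounds.** Take $\Lambda=k/K$ for Theorem III.1, $\Lambda=\infty$ for Theorem III.2, and $\Lambda=0$ for Proposition III.3.

A sampler can be given extra records that it ignores, and $\psi_\Lambda(2\tau)\ge\psi_\Lambda(\tau)/2$. We may therefore increase $n$ to the first value with $\psi_\Lambda(\tau)\le c'\gamma$, for a small universal $c'$. This changes $\Phi(\Lambda)$ by at most a constant factor.

For small enough $c'$ we have $\sigma\ge A_0$. Set $A=\min\{\sigma,A_0+\Lambda\}$. Then $1/(\sigma\sqrt{\log A})\asymp\psi_\Lambda(\tau)$, with constants independent of $c'$, so $\gamma\sigma\sqrt{\log A}\ge A_0$ as well. Proposition A.2 gives $\mathrm{Def}(S)\gtrsim\Phi(\Lambda)$ once its floor condition is checked.

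- If $A=\sigma$, the condition is vacuous. This covers Theorem III.2.
- In Proposition III.3, optimality at $\delta_x$ gives $S(x|x,\dots,x)\ge Kb$. User-level privacy gives $S(x|y^n)\ge b$. The sampler is then $\mathcal M$-valued, so its defect is its regret.
- In Theorem III.1, we are done if $\mathrm{Err}(S)>kb/\sigma$. Otherwise $S(x|x,\dots,x)\ge Kb-kb/\sigma$. User-level privacy gives $S(x|y^n)\ge b(1-\Lambda/\sigma)$, which suffices when $A=A_0+\Lambda$. ∎

### E. Proof of Lemma A.3

Put $\lambda=mp$ and $t=\bar\tau/s\ge\bar\tau$, so that $(b-sp)_+=\frac bt(t-\lambda)_+$. Let $\varsigma^2=\max\{N',\bar\tau\}$ and $\Omega=\sqrt L/\varsigma$. Define
$$H(y)=\frac y2+\frac1\pi\int_0^\Omega\frac{1-\cos\omega y}{\omega^2}\,d\omega .$$
With $\infty$ in place of $\Omega$ this equals $y_+$, so $|H(y)-y_+|\le1/\Omega$. The sine integral lies in $[0,\pi]$ on the positive axis, so $H(y)-y_+$ is $1$-Lipschitz.

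Define $\chi(t)$ by
$$(t-N)_++\chi(t)=\frac{t-N}2+\frac1\pi\int_0^\Omega\frac{1-\mathrm{Re}\big[(1+i\omega)^Ne^{-i\omega t}\big]}{\omega^2}\,d\omega.\tag{18}$$
Compare the right side with $H(t-N)$, using
$$|(1+i\omega)^N-e^{i\omega N}|\le\tfrac12N\omega^2e^{N\omega^2/2}$$
and $1+ye^{y/2}\le e^y$ for $y\ge0$. This gives
$$|\chi|\le\Omega^{-1}e^{N\Omega^2},\qquad \mathrm{Lip}(\chi)\le e^{N\Omega^2}.\tag{19}$$
The same comparison justifies Fubini's theorem. Since $\mathbb E(1+i\omega)^N=e^{i\omega\lambda}$, the mean of (18) given $N'$ is $H(t-\lambda)$.

The estimator is
$$\hat d(s)=\frac bt\Big[(t-N)_++\chi(t)\mathbf 1_{\mathcal E}\Big],\qquad \mathcal E=\{|t-\varsigma^2|\le\sqrt L\,\varsigma\}.$$
The event $\mathcal E$ depends only on $N'$. By (5), $\sqrt L\le\varsigma/2$, so $\varsigma^2\le2t$ on $\mathcal E$.

**Bias.** Let $B=\mathbb E(t-N)_+-(t-\lambda)_+\ge0$. Then
$$|\mathbb EZ(s)|\le\frac bt\Big(\sqrt{2t/L}+B\Pr(\mathcal E^c)\Big).$$
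If $|t-\lambda|\ge\sqrt{Lt}/4$, then (3) gives $B\le\lambda/(4|t-\lambda|)\le\sqrt{t/L}+1/4$.

Otherwise $\lambda\le2t$ and $B\le\sqrt{2t}$. In this case $|N'-\lambda|\le\sqrt{Lt}/4$ implies $|\varsigma^2-t|\le\sqrt{Lt}/2$, which implies $\mathcal E$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le32/L$.

In both cases, $|\mathbb EZ(s)|\lesssim b/\sqrt{tL}\le\beta$.

**Variation.** The function $s\mapsto(b-sN/m)_+-(b-sp)_+$ starts at zero, has constant sign, and has unimodal modulus. By (4), its variation is at most $2b|N/m-p|/\max\{b,p\}$. This has second moment at most $4b/m\le4v^2$.

The remaining term of $Z$ is $\frac bt\chi(t)\mathbf 1_{\mathcal E}$. It is supported on a $t$-interval of length at most $2\sqrt L\varsigma$, on which $t\ge\varsigma^2/2$. In particular it vanishes for small $s$. By (19), its variation is
$$\lesssim\frac{b\sqrt L}{\varsigma}e^{N\Omega^2}\le L\beta e^{N\Omega^2}.$$
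Finally, $\Omega^2\le1/32$ and $\Pr(N'<\lambda/2)\le e^{-\lambda/8}$ give
$$\mathbb Ee^{2N\Omega^2}\le\mathbb Ee^{4\lambda L/\varsigma^2}\le e^{8L}+e^{-\lambda/8+4\lambda L/\bar\tau}\le e^{8L}+1 .$$
Since $L^2e^{8L}\beta^2\le v^2$, the lemma follows. ∎

### F. Proof of Lemma A.4

By the Jordan decomposition, we may assume that each $Z_x$ is nonnegative and nondecreasing. Then $T=\sum_xZ_x$ is nondecreasing, $0\le\mathbb ET\le kv$, and $\mathrm{Var}\,T(s)\le kv^2$.

Split $G$ into at most $r+1$ consecutive blocks, on each of which $\mathbb ET$ varies by at most $kv/r$. By monotonicity, $\max_G|T-\mathbb ET|$ exceeds its maximum over block endpoints by at most $kv/r$. Its expectation is therefore at most $kv/r+\sqrt{2(r+1)k}\,v$. Take $r=\lceil k^{1/3}\rceil$. ∎

### G. Proof of Lemma A.5

Let $y_0=\sigma^2/(2a)=\sigma\sqrt L/2\le R/4$. Since $\rho$ is analytic on the closed upper half-plane, we may move the integral to the path
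$$z=\sigma^2+\theta+iy(\theta),\qquad y(\theta)=\min\{y_0,R-|\theta|\},\qquad |\theta|\le R .$$
On this path $\mathrm{Re}\,z\ge\sigma^2/2\ge4y$. Nonnegativity of the coefficients gives
$$|\phi(z)|\le e^{|z|-\mathrm{Re}\,z}\phi(|z|)\le e^{y^2/\sigma^2}\phi(|z|)\le e^{y/(2a)}\phi(|z|).$$
Hence
$$|\phi(z)\rho(z-\sigma^2)|\le a^{-1}e^{-y/(2a)}\min\{1,(a/|\theta|)^6\}\,\phi(|z|).$$
On the horizontal part, $e^{-y/(2a)}=e^{-L/4}=A^{-6}$. On the slanted parts, $|\theta|\ge3R/4\ge Aa$. So the integrand has modulus at most $a^{-1}A^{-6}\phi(|z|)$ throughout.

Finally, $d|z|/d\theta\ge(\mathrm{Re}\,z-y)/|z|\ge1/2$ and $|dz|\le\sqrt2\,d\theta$. Thus $|dz|\le3\,d|z|$, while $|z|$ increases from $\sigma^2-R$ to $\sigma^2+R$. Integrating proves the claim. ∎

## Appendix B. Proof of Theorem III.4

**Random rearrangements.** Let $U(x)$ be the distribution function of the first coordinate under $\mu$, evaluated at $x_1$. Then $U$ is uniform under $\mu$. Fix an integer $J$, and call $\lfloor JU(x)\rfloor$ the cell of $x$. Let $\xi_0,\dots,\xi_J$ be independent and uniform on $[0,1)$, and put
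$$W_\xi(x)=JU(x)+\xi_{\lfloor JU(x)\rfloor}\pmod 1 .$$
For fixed $\xi$, the variable $W_\xi$ is uniform under $\mu$. For fixed points in distinct cells, its values are independent and uniform as $\xi$ varies.

Let $F:[0,1)\to[c_1,c_2]$ be the quantile function of $dP/d\mu$ under $\mu$. Define $P_\xi$ by $dP_\xi/d\mu=F(W_\xi)$. Then $P_\xi\sim P$.

**The sampler acts linearly on average.** Let $(T,X_1,\dots,X_T,Y)$ be the transcript of $S$, with output $Y$. Its law under $P_\xi$ has density $\prod_{l\le T}F(W_\xi(X_l))$ with respect to its law under $\mu$.

Let $\mathcal C$ be the event that $U(Y)=U(X_l)$ for some $l\le T$, and put $\lambda=\Pr_\mu(\mathcal C)$. This number depends on neither $F$ nor $J$. Let $\mathcal B_J$ be the event that the records lie in distinct cells and that either $\mathcal C$ holds or the cell of $Y$ contains no record. Under $\mu$, the time $T$ is finite and the $U(X_l)$ are distinct almost surely. Hence $\Pr_\mu(\mathcal B_J)\to1$.

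Draw $\xi$, run $S$ on $P_\xi$, and let $\nu_J$ be the law of $W_\xi(Y)$. Integrating the transcript density over $\xi$ gives, for Borel $I\subset[0,1)$,
$$\Pr\big(W_\xi(Y)\in I,\ \mathcal B_J\big)=\Pr\nolimits_\mu(\mathcal B_J\cap\mathcal C)\int_IF+\Pr\nolimits_\mu(\mathcal B_J\setminus\mathcal C)\,|I| .$$
The right side has total mass tending to one. So $\nu_J$ converges in total variation to the law with density $\lambda F+1-\lambda$.

For $X\sim P_\xi$, the variable $W_\xi(X)$ has density $F$. Data processing, joint convexity and lower semicontinuity now give
$$\sup_{P'\sim P}D_f(P'\|\mathbf Q_S(P'))\ge\liminf_JD_f(F\|\nu_J)\ge D_f\big(P\,\|\,\lambda P+(1-\lambda)\mu\big).\tag{20}$$

**Privacy forces $\lambda\le\gamma$.** Let $\alpha=(1-c_1)/(c_2-c_1)$. Apply the construction with $F=c_2$ on $[0,\alpha)$ and $F=c_1$ elsewhere, and put $A_\xi=\{W_\xi<\alpha\}$. For an independent copy $\xi'$, privacy gives
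$$\mathbf Q_S(A_\xi\setminus A_{\xi'}\mid P_\xi)\le K\,\mathbf Q_S(A_\xi\setminus A_{\xi'}\mid P_{\xi'}).$$
Each point belongs to $A_\xi$ with probability $\alpha$. Taking expectations,
$$(1-\alpha)\,\nu_J([0,\alpha))\le K\alpha\,\nu_J([\alpha,1)).$$
In the limit, this reads $1+\lambda(c_2-1)\le K(1-\lambda(1-c_1))$, which is $\lambda\le\gamma$.

The right side of (20) is convex and nonnegative in $\lambda\in[0,1]$ and vanishes at $1$. It is therefore nonincreasing, and (1) follows.

Now suppose $S$ is a user-level $\epsilon$-LDP $n$-record sampler. Then $S(\cdot|x^n)\le K\nu$ for one fixed distribution $\nu$. The law of $U$ under $\nu$ has countably many atoms, and the $U(X_l)$ avoid them almost surely. So $\lambda=0$, and (20) gives the last assertion of the theorem.

**The exact regret.** Let $V=(c_2-1)(1-c_1)/(c_2-c_1)$. Let $P$ have $\mu$-density $1+\gamma(c_2-1)$ on a set of $\mu$-measure $\alpha$, and $1-\gamma(1-c_1)$ elsewhere. Then $\mathbf Q^*(P')=P'$ for every $P'\sim P$, while $D_{\rm TV}(P,\mathbf Q^\dagger(P))=(1-\gamma)\gamma V$. By (1), every $\epsilon$-LDP sequential sampler has regret at least $\gamma(1-\gamma)V$.

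Conversely, let $P\in\tilde{\mathcal P}$ and $t=D_{\rm TV}(P,\mu)$. Bounding $(y-1)_+$ by its chord on the clipping interval shows that $D_{\rm TV}(\mathbf Q^*(P),\mu)\le\gamma V$. By the triangle inequality, the regret of $\mathbf Q^\dagger$ at $P$ is at most
$$(1-\gamma)t-(t-\gamma V)_+\le\gamma(1-\gamma)V .$$
This proves (2). ∎

## Appendix C. Limitations

The finite-space results determine rates, and their constants are far from optimized. We make no claim that the corrected sampler beats the plug-in sampler at moderate alphabet sizes.

Theorem III.1 is tight for all parameters. The bounds of Theorem III.2 differ by a factor of order $\sqrt{\log\tau/\log k}$, at most, when $\tau$ is superpolynomial in $k$, and we have not closed this gap. The KL bound in Section IV-A is only a lower bound.

The finite-space regret bounds concern $\mathcal M$-valued samplers, which include all minimax-optimal ones. Other private samplers may have smaller regret without approximating $\mathbf Q^*$. Finally, Theorem III.4 uses the full class of [2], which contains rapidly oscillating densities, and does not apply to smooth subclasses.
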